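# CLEAR: The Max Attention Logit Is the Exponent of the Large-batch Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models lose data efficiency at very large batch sizes, and experiments tie this loss to the max attention logit. We prove such a law, with upper and lower bounds that match up to a constant in the exponent. The task is to learn a softmax head with logits bounded by $M$ to squared error $\epsilon$, from batch-averaged gradients that carry a fixed noise floor. The input distribution and the context length are arbitrary. Past a critical batch size $B_*$, the number of examples that the best optimizer needs grows as $(B/B_*)^{\Theta(\kappa)}$ until it saturates, up to polynomial factors, where
$$\kappa=M+\frac{\log(1/\epsilon)}{\log\big(e+\log(1/\epsilon)/M\big)}.$$
The weight norm sets where the penalty begins, and the max logit sets its exponent. The lower bound covers every architecture and update rule. At large batch sizes it also holds under QK-Norm. The upper bound is attained by a new estimator, CLEAR. A convex version of CLEAR learns heads with bounded logits to any fixed accuracy in polynomial time, at every batch size.

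## 1. Introduction

Large batches are the standard way to turn more hardware into shorter training. Doubling the batch first halves the number of steps, but eventually the same loss costs many more examples (McCandlish et al., 2018; Shallue et al., 2019).

Luo et al. (2025) trace this degradation in GPT-2 to the attention layers. They observe that large-batch runs develop large attention logits, and that the $l_2$ trust ratios of LAMB restrain them only in part. Their MERIT optimizer targets the max logit and tolerates larger batches. Their convergence theorem, however, concerns a generic smooth loss and does not involve logits. This leaves a basic question: does the max attention logit limit large-batch training itself, or only particular optimizers?

This paper answers the question for one attention layer in the noisy-gradient model. We determine, up to a constant in the exponent, how many steps the best optimizer needs at each batch size. For example, let the logits of a $d$-dimensional head be at most $\log d$. Small batches then need polynomially many steps, while large batches can need $d^{\Omega(\log d)}$. If the logits are bounded by a constant, polynomially many steps suffice at every batch size.

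The upper bound has to avoid approximating softmax by a polynomial. One head can compute the OR of $e^M$ bits, so such an approximation needs degree $e^{\Omega(M)}$ (Nisan & Szegedy, 1994). CLEAR instead clears the softmax denominator, after which degree $O(\kappa)$ is enough.

The lower bound uses a head that decodes a linear code. Its attention concentrates on a few tokens, which keeps the output large. The symmetry of the code removes every component of the output below degree $\Omega(M)$, and a noisy batch average reveals very little about the remaining components.

## 2. Related Work

### 2.1 Large-batch Training

Keskar et al. (2017) documented the large-batch generalization gap, and LAMB (You et al., 2020) and MERIT reduce it with trust ratios. Abbe and Sandon (2020) studied what gradient descent can learn under gradient noise. Abbe et al. (2021) showed that, at gradient precision $\tau$, mini-batch training can simulate any sample-based learner when $B\tau$ is small. When $B\tau^2$ is large, it is limited to statistical queries. Their model uses entrywise bounds and adversarial rounding, while ours uses Euclidean bounds and Gaussian noise. These results do not give the cost between the two regimes or relate it to attention.

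Our lower bound uses the hybrid argument of Cheu and Ullman (2021) and hides variables as in the pattern matrix method (Sherstov, 2011). It applies hypercontractivity as in Gavinsky et al. (2007) and Dudeja and Hsu (2024). The QK-Norm instance is a planted constraint problem in the style of Feldman et al. (2015).

### 2.2 Max Attention Logit

Large logits are associated with unstable training and entropy collapse (Dehghani et al., 2023; Zhai et al., 2023). Bounds on queries, keys and their inner products also govern the cost of evaluating attention (Alman & Song, 2023) and compressing it (Liberty et al., 2026; Chen et al., 2026). Our $\kappa$ is, up to constants, the optimal degree for approximating $e^s$ on $[-M,M]$ (Aggarwal & Alman, 2022). Chen and Li (2025) learn multi-head attention from uniform Boolean inputs under non-degeneracy conditions. We know of no earlier tight, distribution-free bound for learning attention in terms of its logits.

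The concentration in our hard head is the freezing of the random code ensemble (Mézard & Montanari, 2009). Giorlandino and Goldt (2025) relate freezing to entropy collapse. CLEAR draws on linearized rational fitting (Levy, 1959), Gaussian deconvolution (Stefanski & Carroll, 1990), and minimum-distance selection (Devroye & Lugosi, 2001).

## 3. Preliminaries

### 3.1 Max Attention Logit

An input $X=(x_0,x_1,\dots,x_n)$ consists of a query token and $n$ context tokens in $\mathbb R^d$. A head with query-key matrix $W$ and value vector $u$ computes
$$s_j=x_0^\top Wx_j,\qquad v_j=\langle u,x_j\rangle,\qquad f(X)=\frac{\sum_{j=1}^n e^{s_j}v_j}{\sum_{j=1}^n e^{s_j}}.\tag{1}$$
Scaling factors such as $1/\sqrt{d_k}$ are absorbed into $W$. We measure the max attention logit by $\max_j|s_j|$. A one-sided bound would say nothing, because softmax is invariant under shifts.

### 3.2 Training with a Noise Floor

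At step $t$, an *optimizer* uses its past observations and private randomness to choose maps $g_{t,1},\dots,g_{t,B}$ into a Euclidean space of any finite dimension. For fresh independent examples $Z_{t,i}=(X,y)$, it observes
$$G_t=\frac1B\sum_{i=1}^B g_{t,i}(Z_{t,i})+\tau\zeta_t,\qquad \zeta_t\sim N(0,I).\tag{2}$$
After $T$ steps it outputs an arbitrary predictor $\hat f$.

The floor $\tau$ models the limited precision of the averaged gradient. Taking $g_{t,i}$ to be a per-example gradient covers AdamW, LAMB and MERIT on any architecture. Dependence on $i$ allows, for instance, separate dropout masks.

## 4. Algorithm

### 4.1 Cleared Denominators

Replace $e^s$ by a positive surrogate $P(s)$ that is accurate on $[-M,M]$. A candidate head $a=(W,u)$ predicts $p/q$, where
$$q=\frac1n\sum_jP(s_j),\qquad p=\frac1n\sum_jP(s_j)v_j.\tag{3}$$
For two candidates $a$ and $a'$, define
$$V(a)=\mathbb E[p^2+q^2],\qquad S(a,a')=\mathbb E\big[(yq-p)(p'q-pq')\big].$$
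If $p/q=\mathbb E[y\mid X]=f$, then $S(a,a')=0$ for every $a'$. If instead $p'/q'=f$, then $S(a,a')=\mathbb E[q'q^2(f-p/q)^2]$. The true head therefore passes every test and exposes every inaccurate candidate. Neither statistic involves a division, and both are averages over at most three context tokens.

### 4.2 Smoothed Statistics

For independent uniform indices $j_1,j_2,j_3\in\{1,\dots,n\}$, let
$$U=\big(y,\ x_{j_1},\ x_{j_2},\ x_{j_3},\ x_0x_{j_1}^\top,\ x_0x_{j_2}^\top,\ x_0x_{j_3}^\top\big).$$
Observations (2) let us estimate averages over a Gaussian perturbation of $U$. We choose $P$ to be a trigonometric polynomial of low frequency, so that the perturbation can be undone exactly. The variance added by this inversion is the large-batch penalty.

### 4.3 CLEAR

Algorithm 1 combines the two components. Its name stands for CLeared-denominator Estimation of Attention Ratios. Appendix B fixes its parameters.

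**Algorithm 1 (CLEAR).**

1. **Input:** surrogate $P$, degree $k$, and a finite net $\mathcal N$ of heads.
2. Run $T$ steps to obtain estimates $\hat V(a)$ and $\hat S(a,a')$ for all $a,a'\in\mathcal N$.
3. Set $\mathcal N_0=\{a\in\mathcal N:\hat V(a)\le 2e^k\}$.
4. Choose $a\in\mathcal N_0$ to minimize $\max_{a'\in\mathcal N_0}\hat S(a,a')$.
5. **Output:** its predictor $p/q$.

### 4.4 Convergence Analysis

**Notation.** Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ are absolute. Let $R\ge M\ge1$, $0<\epsilon\le10^{-6}$ and $L=\log(1/\epsilon)$. Set
$$\kappa=M+\frac{L}{\log(e+L/M)},\qquad \bar B=\min\{B,1/\tau\},\qquad \rho=\frac RM\min\{1,\sqrt\kappa\,B\tau\}.$$

**Assumption 1.** The target is a head (1) with $\|W\|_F\le R$ and $\|u\|\le1$. Almost surely, every token has norm at most $1$ and $\max_j|s_j|\le M$.

**Assumption 2.** Labels satisfy $|y|\le1$ and $\mathbb E[y\mid X]=f(X)$.

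**Assumption 3.** The optimizer sees the data only through (2), with $\|g_{t,i}\|\le1$ and $0<\tau\le1$.

Let $T^*$ be the least number of steps in which some optimizer achieves $\mathbb E_X(\hat f-f)^2\le\epsilon$, with probability at least $2/3$, on every task satisfying these assumptions.

**Theorem 1.** The following bounds hold.

1. For every batch size, CLEAR gives
$$T^*\le\left\lceil \frac{(2+\rho)^{C\kappa}}{\bar B}\cdot\frac{d^2\log(R/\epsilon)}{\epsilon^2}\right\rceil .$$
2. If $d\ge\kappa R^2/M^2$ and $\rho\ge66$, then
$$T^*\ge\frac{(\rho/66)^{\kappa/400}}{\bar B}.$$
This holds even when the input distribution and $u$ are known, $W$ has rank one, and $n\le2^\kappa$.

Part 1 is proved in Appendix B, and part 2 in Appendices C and D.

## 5. Further Analysis

**Three regimes.** Put $B_*=M/(R\tau\sqrt\kappa)$, and suppose that $1\ll R/M\le\sqrt{d/\kappa}$. Up to rounding and a factor polynomial in $d$ and $1/\epsilon$, Theorem 1 gives:

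| Batch size | Optimal number of steps |
|---|---|
| $B\le B_*$ | at most $2^{O(\kappa)}/B$ |
| $B_*\ll B\le 1/(\tau\sqrt\kappa)$ | $(B/B_*)^{\Theta(\kappa)}/B$ |
| $B\ge1/\tau$ | $\tau\,(R/M)^{\Theta(\kappa)}$ |

At fixed accuracy, $\kappa=\Theta(M)$. The $l_2$ norm of the weights enters only the base.

**Small versus large batches.** Fix $\epsilon$, and take $\tau=1/d$, $R=Md^{1/3}$ and $1\le M\le\log d$. Every $B\le B_*$ needs only $\mathrm{poly}(d)$ steps. For $B\ge d$, polynomially many steps suffice if and only if $M$ stays bounded as $d$ grows. The hard tasks have polynomial context length.

**QK-Norm.** Normalizing queries and keys does not change the exponent at large batch sizes.

**Theorem 2.** Let $B\ge1/\tau$ and $d\ge64\kappa$. Consider heads with $s_j=\gamma\langle x_0,Ox_j\rangle$ and $|s_j|\le M$, where the tokens are unit vectors, $O$ is orthogonal, and $0<\gamma\le\sqrt2M$. Under Assumptions 2 and 3, learning these heads to error $\epsilon$ with probability $2/3$ requires
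$$T\ge\tau\,\big(d/(4\kappa)\big)^{\kappa/800}.$$

Appendix E gives the proof. For $d\ge16\kappa^2$, Theorem 1 with $R=\sqrt{2d}\,M$ matches this exponent up to a constant.

**Computational resources.** Algorithm 1 searches an exponentially large net. A convex program can replace that search.

**Theorem 3.** Under Assumptions 1–3, there is an optimizer that reaches error $\epsilon$ with probability at least $2/3$ in
$$\big\lceil(2dR)^{O(\kappa)}\epsilon^{-2}/\bar B\big\rceil$$
steps. It uses $n(2d)^{O(\kappa)}$ operations per example. It then solves one convex program in time $(2d)^{O(\kappa)}\,\mathrm{polylog}(R/\epsilon)$.

Appendix F gives the proof. For bounded $M$, fixed $\epsilon$ and $R\le\mathrm{poly}(d)$, a single step suffices once $B$ and $1/\tau$ are large enough polynomials.

**Several heads.** The average of $H$ heads is itself a head, with tokens indexed by $H$-tuples. Take tokens $(x_{j_1},\dots,x_{j_H})/\sqrt H$ and query $(x_0,\dots,x_0)/\sqrt H$. Take the matrix $H\,\mathrm{diag}(W_1,\dots,W_H)$ and value vector $(u_1,\dots,u_H)/\sqrt H$. The softmax factorizes, so the upper bounds apply with parameters $(Hd,HM,H^{3/2}R)$. The lower bound applies by taking all heads equal. The same law therefore holds for each fixed $H$.

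## 6. Conclusion

Under a fixed gradient noise floor, the max attention logit limits large-batch training for every optimizer. Beyond a critical batch size, the worst-case cost of learning a head grows as a power of the batch size. At fixed accuracy that power is proportional to the max logit, and CLEAR attains it up to a constant.

## A. Limitations

**Training model.** The penalty depends on the noise floor, and each example is used once. The bounds are worst-case, so they do not show that this mechanism causes the degradation in a particular language model.

**Which logit.** The parameter $M$ bounds the logits of the target. We do not analyze the trajectory of MERIT, and capping a learner's logits does not make a hard target easy.

**Scope.** We treat one layer, and the constants are not optimized. The lower bound uses contexts of length up to $2^\kappa$. The exponent for much shorter contexts remains open.

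## B. Convergence Proof of Theorem 1, Part 1

Set
$$k=2\lceil e^{11}\kappa\rceil,\qquad \eta=\epsilon e^{-5k},\qquad \sigma=B\tau,\qquad \nu^2=7\min\{\sigma^2,1/\kappa\}.$$
These choices give
$$(e^4M/k)^k\le\eta,\qquad \nu^2R^2=7M^2\rho^2/\kappa\le k\rho^2.\tag{4}$$
The second inequality follows from $M\le\kappa$. For the first, put $x=L/M$. Since $\log(e+x)\le\sqrt{e+x}$, we have $\kappa/M\ge\sqrt{e+x}/e$. Hence $k\log\big(k/(e^9M)\big)\ge\kappa\log(e+x)\ge L$, as required.

Call a pair of functions $(p^*,q^*)$ a *certificate* if, almost surely,
$$q^*\ge e^{-k},\qquad (p^*)^2+(q^*)^2\le e^k,\qquad |p^*-fq^*|\le5\eta .$$

**Lemma 1.** Let $(p^*,q^*)$ be a certificate. Suppose that functions $p,q$ of $X$ satisfy
$$q\ge e^{-k},\qquad \mathbb E[p^2+q^2]\le3e^k,\qquad \mathbb E[(yq-p)(p^*q-pq^*)]\le15\eta e^k.$$
Then $\mathbb E(f-p/q)^2\le\epsilon$.

*Proof.* By Assumption 2, the last expectation in the hypothesis equals
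$$\mathbb E[q^*(fq-p)^2]+\mathbb E[(p^*-fq^*)\,q\,(fq-p)].$$
The first term is at least $e^{-3k}\,\mathbb E(f-p/q)^2$. Since $|q(fq-p)|\le2(p^2+q^2)$, the second is at least $-30\eta e^k$. Thus $\mathbb E(f-p/q)^2\le45\eta e^{4k}\le\epsilon$. ∎

**Lemma 2.** There are a function $P\ge e^{-k}$ on $\mathbb R$ and a number $1\le A_0\le(2+\rho)^{O(k)}$ with the following properties.

1. $|P(s)-e^s|\le\eta$ for $|s|\le M$, and $|P|,|P'|\le A_0$ everywhere.
2. For each $\omega\in[0,k\rho^2]$, some real function $P_\omega$ with $|P_\omega|\le A_0$ satisfies $\mathbb E\,P_\omega(s+\sqrt\omega\,\zeta)=P(s)$ for all $s$, where $\zeta\sim N(0,1)$.

*Proof.* Let $\Theta=k(1+\rho)$ and $x_*=1/(2+2\rho)$. On the complex disc $|x|\le x_*$, the function $s(x)=\Theta\arcsin x$ satisfies $|s(x)|\le\Theta\arcsin x_*\le0.53k$. Therefore
$$\Gamma(x)=e^{s(x)/2}\big(1-e^{-k-s(x)}\big)^{1/2}$$
is analytic on this disc, with $|\Gamma|\le e^k$. Its Taylor coefficients are real. By Cauchy's estimate, the $i$-th is at most $e^kx_*^{-i}$ in absolute value.

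Let $\Gamma_k$ be the Taylor polynomial of degree $k$, and define
$$P(s)=e^{-k}+\Gamma_k\big(\sin(s/\Theta)\big)^2.$$
The coefficient bound gives $\sup P\le(2+\rho)^{O(k)}$.

For $|s|\le M$, the point $x=\sin(s/\Theta)$ satisfies $s(x)=s$ and $|x|\le(2M/k)x_*$. So $|\Gamma_k(x)-\Gamma(x)|\le e^k(2M/k)^k$. Since $e^s=e^{-k}+\Gamma(x)^2$, (4) yields
$$|P(s)-e^s|\le3e^{2k}(2M/k)^k\le(e^4M/k)^k\le\eta.$$

Now write $P(s)=\sum_{|l|\le2k}c_le^{\mathrm i ls/\Theta}$, where $|c_l|\le\sup P$. This bounds $P'$. The function
$$P_\omega(s)=\sum_{|l|\le2k}c_l\,e^{l^2\omega/(2\Theta^2)}e^{\mathrm i ls/\Theta}$$
has the required Gaussian average. It is bounded by $(4k+1)e^{2k}\sup P$, because $l^2\omega/(2\Theta^2)\le2k$. ∎

The vector $U$ of Section 4.2 satisfies $\|U\|^2\le7$. The optimizer can include the random choice of $j_1,j_2,j_3$ in each map $g_{t,i}$.

**Lemma 3.** Let $\mathcal F$ be a finite family of functions with $\mathbb E_\zeta\,h(z+\nu\zeta)^2\le A^2$ for all $h\in\mathcal F$ and $\|z\|^2\le7$, where $A\ge1$. Suppose that
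$$\bar BT\ge Ce^\kappa A^2\eta^{-2}\log(2|\mathcal F|).$$
Then an optimizer can estimate all the numbers $\mathbb E\,h(U+\nu\zeta)$ within $\eta$, with probability at least $2/3$.

*Proof.* First suppose that $\sigma^2\le1/\kappa$, so $\bar B=B$. Give each position in the batch its own block of coordinates, and let $g_{t,i}$ write $U/\sqrt7$ in block $i$. The blocks of the vectors $\sqrt7BG_t$ are $BT$ independent copies of $U+\nu\zeta$. The median-of-means estimator and a union bound give the claim.

Otherwise $\nu^2=7/\kappa$. Work in $L_2$ of the standard Gaussian measure, and put
$$\varphi_z(w)=\exp\big(\langle w,z\rangle/\nu-\|z\|^2/(2\nu^2)\big).$$
For $\|z\|^2\le7$,
$$\|\varphi_z\|_2\le e^{\kappa/2},\qquad \langle h(\nu\,\cdot),\varphi_z\rangle=\mathbb E_\zeta\,h(z+\nu\zeta).$$
Taking $z=0$ in the hypothesis also gives $\|h(\nu\,\cdot)\|_2\le A$.

Let $\Pi$ be the projection onto the finite-dimensional span of the functions $h(\nu\,\cdot)$. Use $g_{t,i}=e^{-\kappa/2}\Pi\varphi_U$, and estimate by
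$$e^{\kappa/2}\Big\langle h(\nu\,\cdot),\ \frac1T\sum_tG_t\Big\rangle.$$
This is a mean of $BT$ independent unbiased terms bounded by $A$, plus a centered Gaussian. The Gaussian has variance at most $e^\kappa A^2\tau^2/T\le e^\kappa A^2/(\bar BT)$. Hoeffding's inequality, the Gaussian tail bound and a union bound finish the proof. ∎

**Proof of part 1.** Let $\mathcal N$ be the product of $(\eta/A_0)$-nets of $\{\|W\|_F\le R\}$ and $\{\|u\|\le1\}$. We may take $|\mathcal N|\le(3RA_0/\eta)^{d^2+d}$.

*The net contains a certificate.* Let $a^*\in\mathcal N$ be within $\eta/A_0$ of the target in both components. Write $s_j^*,v_j^*$ for its logits and values. Lemma 2 gives $|P(s_j^*)-e^{s_j}|\le2\eta$. Since $\sum_je^{s_j}(v_j-f)=0$,
$$p^*-fq^*=\frac1n\sum_j\big(P(s_j^*)-e^{s_j}\big)(v_j-f)+\frac1n\sum_jP(s_j^*)(v_j^*-v_j).$$
This has absolute value at most $4\eta+\eta$. Also $|p^*|\le q^*\le2e^M$ and $8e^{2M}\le e^k$. Hence $(p^*,q^*)$ is a certificate.

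*The statistics can be estimated.* For candidates $a,a'$, write subscripts $1,2,3$ for $j_1,j_2,j_3$. Then
$$S(a,a')=\mathbb E\big[(y-v_1)(v_2'-v_3)P(s_1)P(s_2')P(s_3)\big],$$
$$V(a)=\mathbb E\big[(1+v_1v_2)P(s_1)P(s_2)\big].$$
In each expression, every label, value and logit is a linear function of a different block of $U$. After adding $\nu\zeta$, these quantities therefore carry independent Gaussian errors.

A logit computed from $W$ has error variance $\omega=\nu^2\|W\|_F^2\le k\rho^2$. Replacing each $P$ by the corresponding $P_\omega$ writes each statistic as $\mathbb E\,h(U+\nu\zeta)$. Since $\nu^2\le7$, Lemma 3 applies with $A=O(A_0^3)$ and $|\mathcal F|\le2|\mathcal N|^2$. The stated number of steps thus makes every estimate accurate to $\eta$, with probability at least $2/3$.

*The selected head is accurate.* On that event, $a^*\in\mathcal N_0$, and $V\le3e^k$ throughout $\mathcal N_0$. For $a'\in\mathcal N_0$, Cauchy–Schwarz gives
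$$S(a^*,a')\le5\eta\,\mathbb E|p'q^*-p^*q'|\le5\sqrt3\,\eta e^k.$$
The minimizer $a$ therefore satisfies $S(a,a^*)\le5\sqrt3\,\eta e^k+2\eta\le15\eta e^k$. Lemma 1 completes the proof. ∎

## C. A Head without Low-degree Components

Norms and Fourier coefficients on the cube refer to the uniform measure.

**Lemma 4.** There are integers $r,m$ with $\kappa/400\le r\le m\le\kappa$, a set $\mathcal C\subseteq\{\pm1\}^m$, signs $\chi(c)$ for $c\in\mathcal C$, and $\beta\in(0,M/m]$ such that
$$F(z)=\frac{\sum_{c\in\mathcal C}\chi(c)e^{\beta\langle c,z\rangle}}{\sum_{c\in\mathcal C}e^{\beta\langle c,z\rangle}},\qquad z\in\{\pm1\}^m,$$
satisfies $\|F\|_2^2\ge8\epsilon$ and $\hat F(I)=0$ whenever $|I|<r$.

*Proof.* We give two constructions and use the one with larger $r$. Put $\ell=\kappa-M$.

*First construction.* Take $r=m=\max\{1,\lfloor\ell/4\rfloor\}$ and $\beta=\min\{1,M/m\}$. Let $\mathcal C$ be the whole cube, with $\chi(c)=\prod_ic_i$. Then
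$$F(z)=(\tanh\beta)^m\prod_iz_i,\qquad \tanh\beta\ge3\beta/4.$$
If $m=1$, then $\|F\|_2^2\ge9/16$. Otherwise $m\le\ell/4\le L/4$, so $4/(3\beta)\le e+L/M$. It follows that $\|F\|_2^2\ge e^{-L/2}\ge8\epsilon$. This construction has $r\ge\max\{1,\ell/8\}$.

*Second construction, for $M\ge375$.* Take $r=\lfloor M/15\rfloor\ge25$, $m=10r$ and $\beta=3/2$. Identify the cube with $\mathbb F_2^m$. The entropy bound gives
$$K:=\sum_{i\le r}\binom mi\le2^{0.47m}.$$
Choose the integer $m'$ with $\mu:=K2^{-m'}\in[4,8)$. Draw $H\in\mathbb F_2^{m'\times m}$ and $b\in\mathbb F_2^m$ uniformly and independently. Set $\mathcal C=\ker H$ and $\chi(c)=(-1)^{b\cdot c}$.

For $c\in\mathcal C$ we have $F(z+c)=\chi(c)F(z)$. Hence the Fourier support of $F$ lies in the coset $b+\operatorname{rowspan}(H)$. This coset contains a vector of weight at most $r$ with probability at most
$$2^{m'}K2^{-m}\le K^22^{-m}\le2^{-15}.\tag{5}$$

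Fix $z$. Its attention weights $\pi_c$ are proportional to $e^{-3\operatorname{dist}(c,z)}$, where $\operatorname{dist}$ is Hamming distance. We show that one weight is often large.

The events $c\in\mathcal C$, for $c\ne0$, are pairwise independent and have probability $2^{-m'}$. If $\operatorname{dist}(0,z)>r$, Chebyshev's inequality gives a codeword within distance $r$ of $z$ with probability at least $1-1/\mu\ge3/4$. Otherwise $0$ is such a codeword.

Let $Y=\sum_{c\in\mathcal C}e^{-3(\operatorname{dist}(c,z)-r)_+}$. Since $\binom m{r+j}\le9^j\binom mr$,
$$\mathbb EY\le1+\mu\sum_{j\ge0}(9e^{-3})^j\le17.$$
So, with probability at least $1/2$, there is a codeword within distance $r$ and also $Y\le68$. On this event a nearest codeword has weight at least $1/Y\ge1/68$.

Averaging over $b$ gives $\mathbb E_bF(z)^2=\sum_c\pi_c^2$. Therefore
$$\mathbb E_{H,b}\|F\|_2^2\ge\frac1{2\cdot68^2}>10^{-4}.$$
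Since $|F|\le1$, some choice outside the event in (5) has $\|F\|_2^2\ge10^{-4}-2^{-15}\ge8\epsilon$.

The better construction has $r\ge\ell/8$ and $r\ge M/375$. Hence $\kappa\le383r$. ∎

## D. Proof of Theorem 1, Part 2

We first show that weak correlations force many steps. Recall that $\sigma=B\tau$.

**Lemma 5.** Fix an input distribution and a finite family of functions $f_\theta$ with values in $[-1,1]$. Suppose they all have the same $L_2$ norm $\lambda$, with $4\epsilon\le\lambda^2\le1/2$. Let labels be $\pm1$ with conditional mean $f_\theta$. Suppose that for uniform $\theta$ and all $h$,
$$\mathbb E_\theta\langle h,f_\theta\rangle^2\le\lambda^2\Delta_\alpha^2\,\|h\|_{1+\alpha}^2\tag{6}$$
holds at $\alpha=1$ with $\Delta_1^2\le1/8$. If an optimizer learns every $f_\theta$ to error $\epsilon$ with probability $2/3$, then:

1. $BT\ge e^{-\alpha/(2\sigma^2)}/\Delta_\alpha$ for every $\alpha\in(0,1]$ at which (6) holds;
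2. $T\ge\tau/\Delta_1$ if $\sigma\ge1$.

*Proof.* Let $\mathcal D_0$ be the example distribution with an independent uniform label. The true distribution $\mathcal D_\theta$ has density $1+yf_\theta$ with respect to $\mathcal D_0$.

*Learning requires distinguishing.* If $\|\hat f-f_\theta\|_2^2\le\epsilon$, then $\hat f\neq0$ and $\langle\hat f,f_\theta\rangle^2\ge\frac34\lambda^2\|\hat f\|_2^2$. Under $\mathcal D_0$, the output is independent of $\theta$. By (6) and Markov's inequality, it then succeeds with probability at most $\frac43\Delta_1^2\le\frac16$. So the output laws under $\mathcal D_\theta$ and $\mathcal D_0$ have total variation distance at least $1/2$, on average over $\theta$.

*One example reveals little.* Fix a map $g$ with $\|g\|\le1$. Let $\delta_\theta(g)$ be the total variation distance between the laws of $g(Z)+\sigma\zeta$ under $\mathcal D_\theta$ and under $\mathcal D_0$. For standard Gaussian $w$, define
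$$\varphi_w(Z)=\exp\big(\langle w,g(Z)\rangle/\sigma-\|g(Z)\|^2/(2\sigma^2)\big),\qquad h_w(X)=\mathbb E_y[y\,\varphi_w(X,y)],$$
where $y$ is uniform. Taking densities with respect to $N(0,\sigma^2I)$ gives $\delta_\theta(g)=\frac12\mathbb E_w|\langle h_w,f_\theta\rangle|$.

We have $\mathbb E_w\varphi_w^{1+\alpha}\le e^{\alpha(1+\alpha)/(2\sigma^2)}$. By (6) and Jensen's inequality,
$$\mathbb E_\theta\,\delta_\theta(g)\le\tfrac12\Delta_\alpha\,\mathbb E_w\|h_w\|_{1+\alpha}\le\tfrac12\Delta_\alpha\,e^{\alpha/(2\sigma^2)}.\tag{7}$$
Replacing $\varphi_w$ by $\varphi_w-1$ does not change $h_w$. For $\sigma\ge1$,
$$\mathbb E_w(\varphi_w-1)^2\le e^{1/\sigma^2}-1\le2/\sigma^2.$$
Together with $\lambda^2\le1/2$, this gives
$$\mathbb E_\theta\,\delta_\theta(g)\le\Delta_1/(2\sigma).\tag{8}$$

*The contributions add.* Order the $BT$ examples by step and then by position. In hybrid $j$, draw the first $j$ from $\mathcal D_0$ and the rest from $\mathcal D_\theta$. Hybrids $j-1$ and $j$ differ in one example, say $Z_{t,i}$.

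Condition on the optimizer's randomness, all earlier examples, and the noise of earlier steps. These variables determine $g=g_{t,i}$. Their joint law is the same in both hybrids and does not depend on $\theta$.

The output is now a function of $g(Z_{t,i})+\sigma\zeta_t$, the later examples, and the later noise. The later variables are independent of the first quantity and have the same law in both hybrids. The two output laws are therefore within distance $\mathbb E_g\,\delta_\theta(g)$.

Average over $\theta$, which is independent of $g$, and sum over the $BT$ hybrids. The total is at least $1/2$, so (7) and (8) give the two claims. ∎

**Proof of part 2.** Take $F$ from Lemma 4, and let
$$D=\lfloor R^2/(2M^2)\rfloor\ge R^2/(4M^2).$$
Since $mD\le d/2$, we can choose distinct basis vectors $e_{i,a}$, for $i\le m$ and $a\le D$, all different from $e_d$. Draw $\xi\in\{\pm1\}^{m\times D}$ uniformly. Use the query $x_0=e_d$ and one unit token for each $c\in\mathcal C$:
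$$x_c=\frac1{\sqrt{2mD}}\sum_{i,a}c_i\,\xi_{i,a}\,e_{i,a}+\frac{\chi(c)}{\sqrt2}\,e_d.$$
For $\theta\in\{1,\dots,D\}^m$, set
$$W_\theta=\beta\sqrt{2mD}\;e_d\Big(\sum_ie_{i,\theta_i}\Big)^{\!\top},\qquad u=e_d.$$
Then $\|W_\theta\|_F=\beta m\sqrt{2D}\le R$. With $z_i=\xi_{i,\theta_i}$, the logits are $\beta\langle c,z\rangle\in[-M,M]$. The output is $f_\theta=F(z)/\sqrt2$, so $4\epsilon\le\lambda^2\le1/2$.

We verify (6), viewing $h$ as a function of $\xi$. The Fourier support of $f_\theta$ consists of sets $\{(i,\theta_i):i\in I\}$ with $|I|\ge r$. A fixed set $J$ has this form with probability at most $D^{-|J|}$. For $1/D\le\alpha\le1$, Cauchy–Schwarz gives
$$\mathbb E_\theta\langle h,f_\theta\rangle^2\le\lambda^2\sum_{|J|\ge r}D^{-|J|}\hat h(J)^2\le\lambda^2(\alpha D)^{-r}\sum_J\alpha^{|J|}\hat h(J)^2.$$
The hypercontractive inequality states that $\sum_J\alpha^{|J|}\hat h(J)^2\le\|h\|_{1+\alpha}^2$ for every real function $h$ on the cube and $0\le\alpha\le1$ (O'Donnell, 2014, Chapter 9). So (6) holds with $\Delta_\alpha=(\alpha D)^{-r/2}$. Moreover, $\rho\ge66$ gives $\Delta_1^2\le1/8$.

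If $\sigma\ge1$, then $\rho=R/M$ and $\bar B=1/\tau$. Lemma 5 gives $\bar BT\ge D^{r/2}\ge(\rho/2)^r$.

If $\sigma<1$, take $\alpha=\min\{1,r\sigma^2\}$. Since $r\ge\kappa/400$, we have $\alpha D\ge\rho^2/1600\ge1$. Lemma 5 gives
$$\bar BT=BT\ge(\alpha D/e)^{r/2}\ge(\rho/66)^r.$$
In both cases $\bar BT\ge(\rho/66)^{\kappa/400}$. ∎

## E. Proof of Theorem 2

Take $F$ from Lemma 4 and $D=\lfloor d/(2m)\rfloor\ge d/(4\kappa)\ge16$. For each example, draw $a\in\{1,\dots,D\}^m$ and $\xi\in\{\pm1\}^m$ uniformly and independently. Set
$$x_0=\frac1{\sqrt m}\sum_i\xi_i\,e_{i,a_i},\qquad x_c=\frac1{\sqrt{2m}}\sum_ic_i\,e_{i,a_i}+\frac{\chi(c)}{\sqrt2}\,e_d.$$
For $\theta\in\{\pm1\}^{m\times D}$, let $O$ be diagonal, with entry $\theta_{i,j}$ at coordinate $(i,j)$ and $1$ at the other coordinates. Take $\gamma=\sqrt2\beta m$ and $u=e_d$. With $z_i=\xi_i\theta_{i,a_i}$, the logits are $\beta\langle c,z\rangle$, and $f_\theta=F(z)/\sqrt2$.

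For any function $h(a,\xi)$,
$$\langle h,f_\theta\rangle=\frac1{\sqrt2}\sum_{I}\hat F(I)\,D^{-|I|}\sum_{b\in\{1,\dots,D\}^I}\mathbb E\Big[h\prod_{i\in I}\xi_i\ \Big|\ a_I=b\Big]\prod_{i\in I}\theta_{i,b_i}.$$
Distinct pairs $(I,b)$ give orthonormal monomials in $\theta$. Parseval's identity and Jensen's inequality yield
$$\mathbb E_\theta\langle h,f_\theta\rangle^2\le\frac12\sum_I\hat F(I)^2D^{-|I|}\|h\|_2^2\le\lambda^2D^{-r}\|h\|_2^2.$$
Lemma 5 gives $T\ge\tau D^{r/2}\ge\tau\big(d/(4\kappa)\big)^{\kappa/800}$. ∎

## F. Proof of Theorem 3

Keep $k$ and $\eta$ from Appendix B, but now take $P(s)=\sum_{i\le k}s^i/i!$. By (4), its error on $[-M,M]$ is at most $(eM/k)^k\le\eta$.

We also have $P\ge e^{-k}$ on $\mathbb R$. Indeed, $k$ is even, so $P$ has a global minimizer $s_0<0$. Taylor's theorem gives $P(s_0)\ge e^{s_0}$, and $P'(s_0)=0$ gives $P(s_0)=s_0^k/k!$. The first bound suffices if $s_0\ge-k$, and the second suffices otherwise.

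The target's pair (3) is therefore a certificate $(p^*,q^*)$, by the calculation in Appendix B. The nonnegative polynomial $P-e^{-k}$ is a sum of two squares. The polynomials being squared are bounded by $2$ on $[-1,1]$, so their coefficients are $2^{O(k)}$.

**A convex family.** Let $\Psi(X)\in[-1,1]^N$ list the averages over $j$ of all monomials of degree at most $2k+1$ in $(x_0,x_j)$, including the constant. Here $N\le(2d)^{O(k)}$. Let $\mathbf m_j$ list the monomials of degree at most $k$ in $(x_0,x_j)$. Consider pairs
$$p=\langle a,\Psi\rangle,\qquad q=e^{-k}+\frac1n\sum_j\mathbf m_j^\top Q\,\mathbf m_j,$$
with $\|a\|\le\Lambda$, $Q\succeq0$ and $\operatorname{tr}Q\le\Lambda$. For a suitable $\Lambda=(2dR)^{O(k)}$, this family contains $(p^*,q^*)$ with both bounds met at $\Lambda/2$.

Write $\phi_b=\langle b,\Psi\otimes\Psi\rangle$. Each of $p$, $q$ and $p^*q-pq^*$ equals $\phi_b$ for a vector $b$ that is affine in $(a,Q)$ and has norm at most $\Lambda'=(N\Lambda)^{O(1)}$. Denote the first two vectors by $b_p$ and $b_q$, and put $|b|=\|b\|/\Lambda'$.

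**Estimation.** Use $g=(y\Psi^{\otimes3},\Psi^{\otimes4})/\sqrt{2N^4}$ for every example, and average the observations. Each moment is estimated with mean squared error at most $3N^4/(\bar BT)$. If $\bar BT\ge18N^8/\delta^2$, all moments are accurate to $\delta$ with probability at least $2/3$.

Let $\hat{\mathbb E}$ be the resulting linear functional. For a suitable $\delta=\eta/(N\Lambda)^{O(1)}$, every $b$ and every pair in the family satisfy
$$|(\hat{\mathbb E}-\mathbb E)\phi_b^2|\le|b|^2,\qquad |(\hat{\mathbb E}-\mathbb E)[(yq-p)\phi_b]|\le\eta|b|.$$
This choice gives the stated number of steps. It also makes $\|b\|_*^2=\hat{\mathbb E}\phi_b^2+2|b|^2$ a squared Euclidean norm, with
$$\mathbb E\phi_b^2+|b|^2\le\|b\|_*^2\le\mathbb E\phi_b^2+3|b|^2.$$

**The program.** Find a pair in the family such that
$$\|b_p\|_*^2+\|b_q\|_*^2\le2e^k,\qquad |\hat{\mathbb E}[(yq-p)\phi_b]|\le4\eta\|b\|_*\quad\text{for all }b.$$
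Both are second-order cone constraints.

The target satisfies $|p^*-fq^*|\le2\eta$, so it meets the constraints with $e^k+6$ and $3\eta$ in place of $2e^k$ and $4\eta$. Adding a small multiple of the identity to its matrix $Q$ shows that the feasible set contains a ball of radius $\eta/(N\Lambda)^{O(1)}$. The ellipsoid method therefore finds a feasible pair in time polynomial in $N$ and $\log(\Lambda/\eta)$.

Any feasible pair has $q\ge e^{-k}$ and $\mathbb E[p^2+q^2]\le2e^k$. For $\phi_b=p^*q-pq^*$, we have $|b|\le1$ and $\mathbb E\phi_b^2\le2e^{2k}$, so $\|b\|_*\le2e^k$. Hence
$$\mathbb E[(yq-p)(p^*q-pq^*)]\le8\eta e^k+\eta\le15\eta e^k.$$
Lemma 1 gives $\mathbb E(f-p/q)^2\le\epsilon$. ∎
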